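# Tap Complexity of Equalizers for Sparse Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many nonzero taps a decision feedback equalizer (DFE) needs to come within a fixed loss of the infinite-length optimum on a channel with $k$ echoes at arbitrary integer delays. Symbols and noise are white, past decisions are correct, and the decision delay is free. Let $L=\log(1+\mathrm{SNR})$. For fixed $k$ and high SNR, the worst-case number of taps is of exact order $L^k$, however long the delay spread.

For independent Rayleigh gains, the loss is averaged over the gains and the worst power-delay profile is taken. At high SNR, the logarithm of the number of taps is then within constant factors of $\log\binom{k+\lceil L^2\rceil}{k}$, uniformly in $k$. Without feedback, and once $k$ exceeds an absolute constant, the lower bound holds with $\mathrm{SNR}/L^3$ in place of $L^2$. For bounded signals, the upper bounds also show that an exponentiated gradient algorithm trains a DFE in a number of updates logarithmic in the delay spread.

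**Index Terms**—Decision feedback equalizers, exponentiated gradient, lower bounds, Rayleigh fading, sparse channels.

## I. INTRODUCTION

Many multipath channels consist of a few echoes spread over a long interval. A directly adapted equalizer profits from this only if it is itself sparse, and neither inversion nor spectral factorization preserves sparsity. Martin, Sethares, Williamson, and Johnson [1] built adaptive algorithms on the premise that good equalizers are nevertheless nearly sparse, and they supported it with measured television channels. They left open a closer study of the DFE and the derivation of priors from propagation models. One question underlies both: how many taps does it take to equalize $k$ echoes almost as well as an infinite filter does?

Earlier work mainly designs a sparse equalizer for a given channel. Tap positions are selected from a channel estimate in [2]–[4]. Approximate expansions in [5] place the significant taps at combinations of the echo delays, and [6] examines the sparsity of zero-forcing and minimum mean squared error (MSE) equalizers. The design is treated as sparse approximation in [7] and [8]. On the other hand, [9] observes that minimum-phase prefiltering usually destroys sparsity. We know of no earlier bound that gives the correct order of the number of taps over all channels with $k$ echoes.

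This paper gives upper and lower bounds of the same order for fixed $k$. For Rayleigh channels, it gives bounds that match up to constants in the exponent for all $k$ at once. The upper bounds allow spectral nulls and need no dominant path. The lower bounds allow the tap positions to be chosen with full knowledge of the channel.

Several tools are borrowed. The information-theoretic view of the DFE is standard [10], and nearly invariant sumsets are familiar from interference alignment [11], [12]. The lexicographic counting of sumsets follows Macaulay's idea, as in [13]. We also use Berezin's determinant inequality [14], the Turán–Nazarov inequality [15], a coherence argument in the style of [16], and the analysis of the exponentiated gradient (EG) algorithm in [17].

Section II states the problem and the main result. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V draws consequences for priors and adaptation, and Section VI concludes.

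## II. PROBLEM SETUP AND MOTIVATION

A channel with $k\ge1$ echoes has $k+1$ paths, with distinct integer delays $D=\{d_0,\dots,d_k\}$ and complex gains $a_j$:

$$y_n=\sum_{j=0}^k a_jx_{n-d_j}+v_n .$$

The symbols and the noise are zero-mean, white, and mutually uncorrelated, with variances $1$ and $1/\rho$. Logarithms are natural, and $L=\log(1+\rho)$.

A DFE estimates $x_0$ by $\sum_n f_ny_n-\sum_{t<0}g_tx_t$. The best feedback filter $g$ cancels the past symbols, which leaves the MSE

$$J(f)=\sum_{t\ge0}\Big|1_{t=0}-\sum_j a_jf_{t+d_j}\Big|^2+\frac{\|f\|^2}{\rho}. \tag{1}$$

If $f$ has $m$ nonzero taps, then $g$ has at most $(k+1)m$, so we count forward taps. Salz's formula [18] gives the minimum of (1) over all square-summable $f$:

$$J_\infty=e^{-R},\qquad R=\int_0^{2\pi}\log\big(1+\rho|H(\omega)|^2\big)\frac{d\omega}{2\pi},\qquad H(\omega)=\sum_ja_je^{-i\omega d_j}.$$

Let $J_S$ be the minimum over filters supported on $S$. The *loss* of $S$ is $\ell_S=\log(J_S/J_\infty)$, and $0\le\ell_S\le R$.

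Join a tap $n\in S$ to a symbol $t$ when $n-t\in D$. Deleting the taps outside the connected component of symbol $0$ cannot increase (1). Hence only finitely many sets $S$ of a given size matter.

A *Rayleigh profile* consists of delays and positive powers $\sigma_j^2$ summing to one. Its gains are independent, with $a_j\sim\mathcal{CN}(0,\sigma_j^2)$. Jensen's inequality gives $\mathbb ER\le L$ for such a profile, and $R\le L$ when $\|a\|_2=1$. Given $k$, $\rho$, and $\epsilon>0$, define three tap counts.

- $m_{\rm all}$ is the least $m$ such that $\min_{|S|\le m}\ell_S\le\epsilon$ for every channel with $\|a\|_2=1$.
- $m_{\rm Ray}$ is the least $m$ such that $\mathbb E\min_{|S|\le m}\ell_S\le\epsilon$ for every Rayleigh profile.
- $m_{\rm lin}$ is defined like $m_{\rm Ray}$, but with feedback removed from both the sparse and the infinite equalizer. The sum in (1) then runs over all $t$.

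To see what might be expected, suppose that $H=1+q$ and that the echoes in $q$ have total amplitude at most $1/2$. Truncating $\sum(-q)^n$ after $O(L)$ terms pushes the interference below the noise, using $\binom{k+O(L)}{k}$ taps. This series is useless when $H$ has nulls, and it does not rule out much sparser filters. The main result shows that the count it suggests is correct for fixed $k$, even with nulls, but too small for large $k$. Put

$$W(k,t)=\log\binom{k+\lceil t\rceil}{k}.$$

***Theorem II.1:*** *Fix $\epsilon>0$.*

*(a) For each $k$ there are $c>0$ and $\rho_0$, depending on $k$ and $\epsilon$, such that for $\rho\ge\rho_0$ both $m_{\rm all}$ and $m_{\rm Ray}$ lie between $cL^k$ and $(eL/\epsilon)^k$.*

*(b) There are $c,C,\rho_0>0$, depending only on $\epsilon$, such that for all $k\ge1$ and $\rho\ge\rho_0$,*

$$c\,W(k,L^2)\le\log m_{\rm Ray}\le C\,W(k,L^2).$$

*(c) There are absolute constants $c,k_0>0$ such that for $k\ge k_0$ and $\rho\ge\rho_0(\epsilon)$,*

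$$\log m_{\rm lin}\ge c\,W(k,\rho/L^3).$$

**TABLE I.** Taps needed for the worst Rayleigh profile.

| Equalizer | $k$ fixed, $\rho\to\infty$ | $\rho$ fixed and large, $k\to\infty$ |
|---|---|---|
| DFE | $\Theta(L^k)$ | $k^{\Theta(L^2)}$ |
| Linear ($k\ge k_0$) | $\rho^{\Omega(k)}$ | $k^{\Omega(\rho/L^3)}$ |

For circular Gaussian symbols and noise, linear estimation is optimal. The DFE lower bounds then apply to any estimator that sees the past symbols and $m$ received samples at positions determined by the channel.

We will need some elementary facts about $W$. Since $\binom{k+n}{k}=\prod_{j=1}^k(1+n/j)$, the function $W(k,t)$ is subadditive in $t$ and lies between $k\log(1+t/k)$ and $k\log(2+t)$. The bound $\log\binom{k+n}{k}\le k\log(1+n/k)+n\log(1+k/n)$ also gives

$$W(k,t)\le6k\log(1+t/k)\log(e+k/t)\qquad(t\ge1). \tag{2}$$

## III. ANALYSIS OF SPARSE EQUALIZERS

This section proves the upper bounds. Write $rD$ for the set of sums of $r$ elements of $D$, with repetition allowed and $0D=\{0\}$. Thus $|rD|\le\binom{r+k}{k}$.

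Both proofs use the following inequality [14]. Let $\Pi$ project onto a finite-dimensional subspace of an $L^2$ space, and let $\psi$ be a bounded positive function. On that subspace,

$$\log\det(\Pi\psi\Pi)\ge\operatorname{tr}\big(\Pi(\log\psi)\Pi\big). \tag{3}$$

It follows by applying Jensen's inequality to each eigenvector of $\Pi\psi\Pi$.

### A. Arbitrary Channels

***Theorem III.1:*** *For every channel with $k$ echoes, every $\rho>0$, and every integer $r\ge1$, some translate $S=t-(r-1)D$ with $t\in rD$ satisfies*

$$|S|\le\binom{r+k-1}{k},\qquad \ell_S\le\frac{k}{r+k}\,R .$$

*Proof:* Only second moments enter (1), so we may take the symbols and noise to be circular Gaussian. Let $\mathcal N=-(r-1)D$. The covariance of $\sqrt\rho\,y_{\mathcal N}$ is a compression of multiplication by $1+\rho|H|^2$. By (3), the mutual information satisfies $I(x;y_{\mathcal N})\ge|\mathcal N|R$.

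Only the symbols $x_{-t}$ with $t\in rD$ affect $y_{\mathcal N}$. The chain rule and stationarity give

$$I(x;y_{\mathcal N})=\sum_{t\in rD}I\big(x_{-t};y_{\mathcal N}\mid (x_n)_{n<-t}\big)=\sum_{t\in rD}\log\frac1{J_{\mathcal N+t}} .$$

One term is therefore at least $R\,|(r-1)D|/|rD|$.

To bound this ratio, represent each element of $rD$ as $d\cdot\alpha$, where $\alpha\in\mathbb N^{k+1}$ has sum $r$ and is lexicographically least. Let $\mathcal A_r$ be the set of these representatives. If $\alpha\in\mathcal A_r$ and $\alpha_j>0$, then $\alpha-\mathbf e_j\in\mathcal A_{r-1}$. Hence

$$r|\mathcal A_r|=\sum_j\sum_{\alpha\in\mathcal A_r}\alpha_j\le\sum_j\sum_{\beta\in\mathcal A_{r-1}}(\beta_j+1)=(r+k)|\mathcal A_{r-1}|.$$

The ratio is at least $r/(r+k)$, as required. ∎

For example, with two echoes, 171 forward taps always achieve 90% of the ideal value of $1/J$ in decibels. In general, for $L\ge\epsilon$, take

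$$r=\max\{1,\lceil kL/\epsilon\rceil-k\}. \tag{4}$$

Then $k/(r+k)\le\epsilon/L$ and $r+k-1\le kL/\epsilon$, so $|S|\le(eL/\epsilon)^k$. This proves the upper bound in Theorem II.1(a).

### B. Rayleigh Channels

Theorem III.1 needs $r$ to grow with $k$. The next bound does not involve $k$ at all, and its tap positions depend only on the delays.

***Theorem III.2:*** *For every Rayleigh profile, every $\rho>0$, and every integer $r\ge2$, the set $S=rD-(r-1)D$ satisfies*

$$\mathbb E\,\ell_S\le\frac{L^2+3L\log r+3}{r}.$$

*Proof:* We encode $J_S$ in a function of the gains and compress that function to spaces of polynomials. Causality makes the resulting matrices triangular, and the bound comes from comparing their determinants with their traces. Fix $\lambda\in(0,1)$ and put $p=1-\lambda$.

*Step 1: Encoding the MSE.* Let $A$ be the channel matrix from the symbols with nonnegative indices in $S-D$ to the outputs in $S$. Given the past symbols and these outputs, the error covariance is $\Sigma=(I+\rho A^*A)^{-1}$, and $J_S=\Sigma_{00}$. Set $X_t=\Sigma_{t0}/\sqrt{J_S}$, with $X_t=0$ at all other indices. Then

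$$X_0=\sqrt{J_S},\qquad\sum_t|X_t|^2+\rho\sum_{n\in S}\Big|\sum_ja_jX_{n-d_j}\Big|^2=1. \tag{5}$$

Expand any function $Z$ of the gains as a Fourier series in their phases: $Z=\sum_{\xi\in\mathbb Z^{k+1}}Z^\xi$. Replacing each $a_j$ by $e^{i(\phi+\omega d_j)}a_j$ multiplies $X_t$ by $e^{i\omega t}$. Thus $X_t$ contains only frequencies with $\sum_j\xi_j=0$ and $d\cdot\xi=t$.

Put $X=\sum_tX_t$, $h=\sum_ja_j$, and $Y=hX$. Averaging (5) over the phases gives

$$\sum_\xi|X^\xi|^2+\rho\sum_{\xi:\,d\cdot\xi\in S}|Y^\xi|^2=1. \tag{6}$$

*Step 2: The remaining frequencies of $Y$.* Let $\xi^+$ be the positive part of $\xi$, and let $|\xi^+|$ be the sum of its entries. Every frequency of $Y$ has $\sum_j\xi_j=1$, so $|\xi^+|\le r$ implies $d\cdot\xi\in S$.

For $|\xi^+|=l$, split $Y^\xi=\sum_ja_jX^{\xi-\mathbf e_j}$ according to whether $\xi_j\ge1$. At most $l$ indices have this property, so the Cauchy–Schwarz inequality gives

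$$|Y^\xi|^2\le2l\sum_j|a_j|^2|X^{\xi-\mathbf e_j}|^2+2\|a\|_2^2\sum_{j:\,\xi_j\le0}|X^{\xi-\mathbf e_j}|^2 .$$

Now sum over such $\xi$. In the last sum, $\nu=\xi-\mathbf e_j$ has $\nu_j<0$, and its negative entries total $-l$. Each $\nu$ therefore occurs at most $l$ times. By (6), $\sum_{|\xi^+|=l}|Y^\xi|^2\le4l\|a\|_2^2$. Consequently

$$\sum_\xi p^{|\xi^+|}\,\mathbb E\big(|X^\xi|^2+\rho|Y^\xi|^2\big)\le1+\Delta,\qquad\Delta=4\rho\sum_{l>r}lp^l. \tag{7}$$

*Step 3: Compression.* Substitute $a_j=\sqrt\lambda\,\sigma_jw_j$, and let $\gamma$ be the standard complex Gaussian measure in $w$. The monomials $\varphi_\alpha=w^\alpha/\sqrt{\alpha!}$ are orthonormal in $L^2(\gamma)$. Give them the probabilities $\pi_\alpha=\lambda^{k+1}p^{|\alpha|}$, also written $\pi_n$ when $|\alpha|=n$. Since $\sum_\alpha\pi_\alpha|\varphi_\alpha|^2=\lambda^{k+1}e^{p\|w\|^2}$, we have

$$\sum_\alpha\pi_\alpha\int Z|\varphi_\alpha|^2\,d\gamma=\mathbb EZ, \tag{8}$$

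where the expectation is over the Rayleigh gains.

Only $Z^{\alpha-\beta}$ contributes to $\langle Z\varphi_\beta,\varphi_\alpha\rangle$. Moreover, $|\varphi_\alpha\varphi_\beta|=|\varphi_{\alpha\wedge\beta}\,\varphi_{\alpha\vee\beta}|$, with coordinatewise minimum and maximum. Hence

$$|\langle Z\varphi_\beta,\varphi_\alpha\rangle|^2\le\int|Z^{\alpha-\beta}|^2|\varphi_{\alpha\wedge\beta}|^2\,d\gamma .$$

For fixed $\xi=\alpha-\beta$, the index $\alpha\wedge\beta=\alpha-\xi^+$ runs once through $\mathbb N^{k+1}$, and $\pi_\alpha=p^{|\xi^+|}\pi_{\alpha\wedge\beta}$. Thus (8) yields

$$\sum_{\alpha,\beta}\pi_\alpha|\langle Z\varphi_\beta,\varphi_\alpha\rangle|^2\le\sum_\xi p^{|\xi^+|}\,\mathbb E|Z^\xi|^2. \tag{9}$$

Let $V_n$ be the span of the monomials of degree $n$, with projection $\Pi_n$ and $V_{-1}=\{0\}$. Let $T_n=\Pi_nX\Pi_n$ act on $V_n$, and let $K_n:V_{n-1}\to V_n$ be multiplication by $h$. Then $T_nK_n=\Pi_nY\Pi_{n-1}$. By (7) and (9), the matrices

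$$Q_n=T_n(I+\rho K_nK_n^*)T_n^*$$

satisfy $\sum_n\pi_n\operatorname{tr}Q_n\le1+\Delta$. Since $\log\det Q_n\le\operatorname{tr}Q_n-\dim V_n$ and $\sum_n\pi_n\dim V_n=1$, we obtain

$$\sum_n\pi_n\Big[\log|\det T_n|^2+\log\det(I+\rho K_nK_n^*)\Big]\le\Delta. \tag{10}$$

*Step 4: The two determinants.* Order the monomials by $d\cdot\alpha$. Multiplication by $X_t$ raises this quantity by $t\ge0$. Hence $T_n$ is block triangular, and $\det T_n=\det(\Pi_nX_0\Pi_n)$. By (3), (5), and (8),

$$\sum_n\pi_n\log|\det T_n|^2\ge\mathbb E\log J_S .$$

For the second determinant, a unitary change of the variables $w$ makes $h=\sqrt\lambda\,w_0$. Then $K_nK_n^*$ has eigenvalues $\lambda\alpha_0$, while $\int|h|^2|\varphi_\alpha|^2d\gamma=\lambda(\alpha_0+1)$. Therefore

$$\sum_n\pi_n\log\det(I+\rho K_nK_n^*)=p\sum_{l\ge0}\lambda p^l\log\big(1+\rho\lambda(l+1)\big)\ge p\,\mathbb E\log(1+\rho|h|^2),$$

by Jensen's inequality and (8). The right side equals $p\,\mathbb ER$, because each $H(\omega)$ has the law of $h$. Now (10) gives

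$$\mathbb E\ell_S=\mathbb E\log J_S+\mathbb ER\le\lambda L+\Delta .$$

Choose $\lambda=(L+3\log r)/r$. If this is at least one, the theorem follows from $\mathbb E\ell_S\le L$. Otherwise $\rho p^r\le r^{-3}$ and $r\lambda\ge2$, so

$$\Delta=4\rho p^{r+1}\frac{1+r\lambda}{\lambda^2}\le\frac3r .\qquad∎$$

For large $L$, the choice $r=\lceil2L^2/\epsilon\rceil$ makes the mean loss at most $\epsilon$. Since $\log|S|\le2W(k,r)$, subadditivity proves the upper bound in Theorem II.1(b).

## IV. LIMITS ON EXPLOITING SPARSITY

This section proves the lower bounds. Throughout, $m$ is the tap count being bounded, $\Gamma=e^\epsilon$, and $\rho$ is large. Constants and thresholds depend only on $\epsilon$, except that in Section IV-B they may also depend on $k$.

We write $z_j=e^{i\theta_j}$ and use normalized measure on the torus. Norms of functions are $L^2$ norms, and polynomials may have negative exponents.

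### A. Channels With a Cluster of Pre-Echoes

Put $M=4m+2$, and take the delays

$$d_0=0,\qquad d_j=-\tau_j,\qquad\tau_j=M^k+M^{j-1}\quad(1\le j\le k). \tag{11}$$

Let $b_j=|a_j/a_0|$, $q=\sum_{j=1}^kb_jz_j$, $u=\operatorname{Re}q$, and $\delta=10\Gamma/\sqrt\rho$.

***Lemma IV.1:*** *Suppose that $|a_0|\ge1/10$, that $\|b\|_2\le1/(4\Gamma)$, and that $\ell_S\le2\epsilon$ for some $S$ with $|S|\le m$. Then there is a polynomial $F$ with at most $m$ terms whose homogeneous parts $F_n$ satisfy*

$$\|F\|\le\Gamma,\qquad\Big|\int F_0\Big|\ge\frac12,\qquad\|F_n+qF_{n-1}\|\le\delta\quad(n\ge1). \tag{12}$$

*If also $\|b\|_1\le1/2$, then for $0\le t\le L/8$ the function $G_t=e^{tq}F_0/\|e^{tq}F_0\|$ is within $e^{-L/4}$ of a polynomial with at most $m$ terms.*

*Proof:* Keep only the taps connected to symbol $0$. Each lies at a position $\tau\cdot\xi$ with $\|\xi\|_1\le2m-1$. On the set $\|\xi\|_1\le2m$, expansion in base $M$ shows that $\xi\mapsto\tau\cdot\xi$ is injective, and that $\tau\cdot\xi>0$ whenever $\sum_j\xi_j>0$.

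Form $F=a_0\sum f_{\tau\cdot\xi}z^\xi$ over these taps. The combined response in (1) consists of the coefficients of $F\cdot(1+\sum_{j\ge1}(a_j/a_0)z_j)$. Rotating the $z_j$ turns the second factor into $1+q$. Terms of positive degree correspond to future symbols.

Jensen's formula gives $R\ge\log(\rho|a_0|^2)$, so $J(f)\le\Gamma^2/(\rho|a_0|^2)\le\delta^2$. The first and third claims of (12) now follow from (1). The term $t=0$ of (1) gives $|\int F_0|\ge1-\delta-\|b\|_2\Gamma\ge1/2$.

If $\|b\|_1\le1/2$, then $|q|\le1/2$, and induction gives $\|F_n-(-q)^nF_0\|\le2\delta$ for $n\ge0$. The polynomial $\sum_{n\ge0}(-t)^nF_n/n!$ has at most $m$ terms and is within $2\delta e^t$ of $e^{tq}F_0$. Since $\|e^{tq}F_0\|\ge e^{-t/2}/2$, the relative error is at most $4\delta e^{3t/2}\le e^{-L/4}$. ∎

When $\|b\|_1\le1/2$, put $\Lambda(t)=\log\int e^{2tu}|F_0|^2$. Under the density $|G_t|^2$, the variable $u$ has mean $\Lambda'(t)/2$ and variance $\Lambda''(t)/4$. In particular, $\Lambda'$ is nondecreasing with values in $[-1,1]$.

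When $m=m_{\rm Ray}$, Markov's inequality shows that the hypothesis on $\ell_S$ holds with probability at least $1/2$. In Sections IV-B and IV-C we specify $\sigma_1,\dots,\sigma_k$ and give the remaining power to $a_0$.

### B. A Fixed Number of Echoes

*Proof of the lower bound in Theorem II.1(a):* We seek gains that satisfy the hypotheses of Lemma IV.1 and

$$b_1\le1/(8\Gamma),\qquad b_{j+1}\le b_j/5,\qquad b_k\ge4\eta, \tag{13}$$

where $\eta=\eta(k,\epsilon)>0$. For $m_{\rm all}$, take a unit-energy channel with $b_j=5^{-j}/(2\Gamma)$. For $m_{\rm Ray}$, take $\sigma_j=\kappa^j$. If $\kappa$ and then $\eta$ are small enough, (13) and $|a_0|\ge1/10$ hold with probability greater than $1/2$. Suitable gains therefore exist in both cases, and they have $\|b\|_1\le1/(4\Gamma)$.

Divide $[0,L/8]$ into $\lceil2/\eta\rceil$ equal intervals. On one of them, say $[t-s,t+s]$, the function $\Lambda'$ varies by at most $\eta$. Here $s\ge\eta L/48$. With $u_0=\Lambda'(t)/2$,

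$$\int e^{\pm2s(u-u_0)}|G_t|^2=e^{\Lambda(t\pm s)-\Lambda(t)\mp s\Lambda'(t)}\le e^{s\eta}.$$

Thus $|G_t|^2$ has mass at most $2e^{-s\eta}$ on $\Omega=\{|u-u_0|>\eta\}$. Lemma IV.1 supplies a polynomial $G$ with at most $m$ terms such that

$$\|G\|\ge1/2,\qquad\|G1_\Omega\|\le3e^{-\eta^2L/96}.$$

Define

$$\Omega_j=\Big\{\Big|\sum_{l\le j}b_l\cos\theta_l-u_0\Big|>b_j/2\Big\}.$$

By (13), $\sum_{l>j}b_l\le b_j/4$, so $\Omega_j\subset\Omega$. For fixed $\theta_1,\dots,\theta_{j-1}$, the complement of $\Omega_j$ confines $\cos\theta_j$ to an interval of length one. This event has probability at most $1/2$.

Lemma A.1 of the Appendix, with $r=\lfloor m^{1/k}\rfloor+1$, now gives

$$1/4\le9k\,C_0^{rk}e^{-\eta^2L/48}.$$

Hence $r\ge cL$, and so $m\ge c'L^k$. ∎

### C. Any Number of Echoes

Let $B_n$ be the Bessel function of the first kind of order $n$. The Fourier coefficient of $e^{isu}$ at $\xi$ has modulus $\prod_j|B_{\xi_j}(sb_j)|$. We use Landau's bound [19]:

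$$|B_n(y)|\le y^{-1/3}\qquad(n\in\mathbb Z,\ y>0). \tag{14}$$

Write $P_m(Z)$ for the sum of the $m$ largest squared moduli of the Fourier coefficients of $Z$.

*Proof of the lower bound in Theorem II.1(b):* Let $\kappa=1/(400\Gamma)$. In both cases below, $1/10\le|a_0|\le3$ has probability at least $0.97$.

*Case 1: $k\le L^{1/4}$.* Take $\sigma_j=\kappa/k$. With probability at least $0.9$, $\sum_{j\ge1}|a_j|\le10\kappa$. Hence, with probability at least $1/4$, all hypotheses of Lemma IV.1 hold and $|a_0|\le3$.

On this event, choose $t\in[0,L/8]$ with $\Lambda''(t)\le16/L$, and let $s=\sqrt L/4$. The variance of $u$ under $|G_t|^2$ is at most $4/L$, so $|\int e^{isu}|G_t|^2|\ge7/8$. The $m$-term approximation $G$ has $\|G\|\le2$, and by (14),

$$\frac12\le\Big|\int e^{isu}|G|^2\Big|\le\Big(\sum_\xi|\hat G(\xi)|\Big)^2\prod_{j=1}^k(sb_j)^{-1/3}\le4m\prod_{j=1}^k\Big(\frac{s|a_j|}{3}\Big)^{-1/3}.$$

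Taking expectations gives $1/8\le4m(Ck/\sqrt L)^{k/3}$. Thus $\log m\ge ck\log L\ge c'W(k,L^2)$.

*Case 2: $k>L^{1/4}$.* Take $\sigma_j=\kappa/\sqrt k$. With probability at least $0.99$, $\sum_{j\ge1}|a_j|^2\le100\kappa^2$. Hence, with probability at least $1/4$, (12) holds and $1/10\le|a_0|\le3$.

On this event, the finite telescoping sum

$$F_0=-\sum_{n\ge1}(-q)^{-n}(F_n+qF_{n-1})\qquad(q\ne0)$$

shows that $\|F_01_{|q|\ge2}\|\le\delta$. We will show that so sharp a cutoff forces many terms.

Let $n=\lfloor\min(k,L/10)\rfloor$, which is large when $\rho$ is large. Put $\zeta=e^{iu/16}$ and

$$\psi=\sum_{l=n}^{2n}\binom{2n}{l}\zeta^l(1-\zeta)^{2n-l}.$$

This is a combination of $\zeta^n,\dots,\zeta^{2n}$ whose coefficients have absolute sum at most $9^n$. Where $|q|<2$, we have $|1-\zeta|\le1/8$, so the binomial theorem gives $|1-\psi|\le2^{-n}$. Therefore

$$\Big|\int F_0\psi\Big|\ge\frac12-\Gamma2^{-n}-(1+9^n)\delta\ge\frac14 .$$

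For one of the $n+1$ values $s=l/16$ with $n\le l\le2n$, it follows that $|\int F_0e^{isu}|\ge9^{-n}/4$. Since $F_0$ has at most $m$ terms and norm at most $\Gamma$, this implies $P_m(e^{isu})\ge e^{-5n}$.

Condition on $a_0$ and apply Lemma A.2 with $x=n/\sqrt k$. Summing over the values of $s$ gives

$$\tfrac14e^{-10n}\le(n+1)\,m^\vartheta(1+n^2/k)^{-ck},\qquad\vartheta=1/\log(e+k/n^2).$$

Because $k\ge n$, we have $k\log(1+n^2/k)\ge n\log(1+n)$. This dominates the terms of order $n$ when logarithms are taken. By (2), $\log m\ge cW(k,n^2)$.

If $k\ge L/10$, then $n\ge L/11$, and subadditivity completes the proof. Otherwise $n=k$, and $W(k,k^2)\ge k\log(1+k)\ge\frac k4\log L\ge cW(k,L^2)$. ∎

The square in $L^2$ has a simple origin. Precision $e^{-L}$ forces correlation with $e^{isu}$ for $s$ of order $L$. With many weak echoes, the energy of $e^{isu}$ lies in monomials that involve on the order of $s^2$ variables.

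### D. Equalizers Without Feedback

*Proof of Theorem II.1(c):* We may assume that $m=m_{\rm lin}$ is finite. Use the delays (11) and equal powers $1/K$, where $K=k+1$.

Pass to the torus as in Lemma IV.1, replace $z_j$ by $z_j/z_0$, and rotate the variables. The MSE becomes

$$J=\|1-Fq\|^2+\|F\|^2/\rho,$$

where $F$ has at most $m$ terms and now $q=\sum_{j=0}^k|a_j|z_j$. Under the joint law of $a$ and $z$, the variable $q$ is standard complex Gaussian. Put

$$u=\operatorname{Re}q,\qquad s^2=\rho/L^3,\qquad Z=\frac{e^{isu}-e^{2isu}}{q},\qquad\Phi(t)=\int e^{itu}=\prod_jB_0(t|a_j|).$$

The law of $q$ given $a$ is rotation invariant. Averaging over its argument and using $\int_0^stB_0(ty)\,dt=sB_1(sy)/y$ gives

$$\int\frac{e^{isu}}q=\frac is\int_0^st\,\Phi(t)\,dt. \tag{15}$$

As $K\to\infty$, the law of large numbers gives $\Phi(t)\to e^{-t^2/4}$ in probability. Lemma A.2 with $m=1$ gives $\mathbb E\Phi(t)^4\le(1+t^2/K)^{-cK}$, and this bound decreases in $K$. By dominated convergence, for $k$ above an absolute constant,

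$$\int_0^\infty t\,|\Phi(t)-e^{-t^2/4}|\,dt\le1/10$$

with probability at least $0.9$. Since $\int_0^\infty te^{-t^2/4}dt=2$, (15) at $s$ and $2s$ then gives $|\int Z|\ge1/(2s)$.

The infinite linear equalizer has mean MSE $\mathbb E(1+\rho|H(0)|^2)^{-1}\le(L+1)/\rho$. Also, $|Z|\le\min(s,2/|q|)$ gives $\mathbb E\|Z\|^2\le CL$. By Markov's inequality, with probability at least $1/5$,

$$\Big|\int Z\Big|\ge\frac1{2s},\qquad J\le\frac{CL}\rho,\qquad\|Z\|^2\le CL .$$

On this event, write

$$\int Z=\int(1-Fq)Z+\int F(e^{isu}-e^{2isu}).$$

The first term has modulus at most $CL/\sqrt\rho\le1/(4s)$, and $\|F\|^2\le CL$. Hence one of $P_m(e^{isu})$ and $P_m(e^{2isu})$ is at least $c/(Ls^2)\ge1/\rho$. Lemma A.2 gives, with an absolute constant $c$,

$$\tfrac15\rho^{-2}\le2m^\vartheta(1+s^2/K)^{-cK},\qquad\vartheta=1/\log(e+K/s^2).$$

The quantity $K\log(1+s^2/K)$ increases with $K$. If $k_0$ is a large enough absolute constant and $\rho$ is large, then $cK\log(1+s^2/K)\ge2\log(10\rho^2)$ for all $k\ge k_0$. The claim follows from (2). ∎

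## V. PRIORS AND ALGORITHMS

This section returns to the setting of [1]. Both results assume $\|a\|_2=1$ and $L\ge1$.

### A. An Inverse Power Law Bound

The measured forward filters in [1] were well fitted by inverse power laws. An upper bound of this form holds for every choice of delays.

***Proposition V.1:*** *Let $f^*$ be the forward filter of the infinite DFE, and let $\tilde f=f^*/\sqrt{\rho J_\infty}$. For every $t>0$,*

$$\#\{n:|\tilde f_n|>t\}\le3\,(eL/t^2)^{k/(k+1)}.$$

*Proof:* Choose $\epsilon=(eL)^{k/(k+1)}t^{2/(k+1)}$, so that $(eL/\epsilon)^k=\epsilon/t^2$ and the claimed bound is $3\epsilon/t^2$. By (1), $\|\tilde f\|\le1$, which settles the case $\epsilon>1$.

Otherwise, Theorem III.1 gives a filter $f$ with at most $\epsilon/t^2$ taps and $J(f)\le(1+2\epsilon)J_\infty$. Since (1) is quadratic, $\|f-f^*\|^2/\rho\le J(f)-J_\infty$. At most $2\epsilon/t^2$ entries of $\tilde f$ outside the support of $f$ can therefore exceed $t$ in modulus. ∎

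### B. Exponentiated Gradient Training

Suppose that the unknown delays lie in $\{0,\dots,N\}$, that $|x_n|,|y_n|\le x_{\max}$, and that $0<\epsilon\le1$. Take $r$ from (4), and put $m=(eL/\epsilon)^k$ and $U=3\sqrt{(k+1)m\rho}$.

Let the regressor $\phi_t$ contain $y_{t+n}$ for $|n|\le rN$ and $x_{t-n}$ for $1\le n\le rN$. Let $\mathcal V$ consist of the $4(3rN+1)$ vectors $\pm U\mathbf e_n$ and $\pm iU\mathbf e_n$. Starting from the uniform distribution $p_1$ on $\mathcal V$, the normalized EG algorithm [17] is

$$w_t=\sum_{v\in\mathcal V}p_t(v)v,\qquad e_t=x_t-w_t^T\phi_t,\qquad p_{t+1}(v)\propto p_t(v)\,e^{\mu\operatorname{Re}(\bar e_tv^T\phi_t)} .$$

***Proposition V.2:*** *If $\mu=\epsilon/(2U^2x_{\max}^2)$ and $T\ge4(1+\rho)U^2x_{\max}^2\epsilon^{-2}\log|\mathcal V|$, then*

$$\frac1T\sum_{t=1}^T\mathbb E|e_t|^2\le e^{3\epsilon}J_\infty .$$

*Proof:* The DFE of Theorem III.1 fits in the span of $\phi_t$. It has $\|f\|_1\le\sqrt{m\rho}$ and $\|g\|_1\le\sqrt{k+1}\,\|f\|_1$, so it is the mean of a distribution $p^*$ on $\mathcal V$. Let $e_t^*$ be its error. Hoeffding's lemma gives

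$$\mathrm{KL}(p^*\|p_t)-\mathrm{KL}(p^*\|p_{t+1})\ge\mu\operatorname{Re}\big(\bar e_t(e_t-e_t^*)\big)-\frac{\mu\epsilon}4|e_t|^2\ge\frac\mu2\Big[\Big(1-\frac\epsilon2\Big)|e_t|^2-|e_t^*|^2\Big].$$

Sum over $t$, and use $\mathrm{KL}(p^*\|p_1)\le\log|\mathcal V|$ and $J_\infty\ge1/(1+\rho)$. The average MSE is at most $(e^\epsilon+\epsilon)J_\infty/(1-\epsilon/2)\le e^{3\epsilon}J_\infty$. ∎

Once its delay lines are filled, the equalizer thus needs $O(\log N)$ training updates for fixed $k$, $\rho$, $\epsilon$, and $x_{\max}$. No independence of successive regressors is assumed.

## VI. CONCLUSIONS AND FUTURE WORK

Every channel with $k$ echoes has a nearly optimal DFE whose number of taps is bounded independently of the delay spread. At high SNR, the worst-case number has order $L^k$ for fixed $k$. For the worst Rayleigh profile it is polynomial in $k$, with an exponent of order $L^2$. Without feedback, that exponent grows almost linearly in the SNR, or faster.

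The constants in the exponent of Theorem II.1(b) are not determined here, and neither is the sharp dependence on $\epsilon$. The lower bounds use particular profiles with very long delay spreads, so a given measured channel may need far fewer taps. It also remains open whether $m_{\rm all}$ is polynomial in $k$ at fixed SNR. Fractional delays and error propagation lie outside the model.

## APPENDIX

This appendix proves the two lemmas used in Section IV.

***Lemma A.1:*** *Let $\Omega_1,\dots,\Omega_k\subset\mathbb T^k$ be measurable. Suppose that $\Omega_j$ depends only on $z_1,\dots,z_j$ and that each of its sections in $z_j$ has measure at least $1/2$. If $r$ is a positive integer and the polynomial $G$ has fewer than $r^k$ terms, then*

$$\|G\|^2\le C_0^{rk}\sum_{j=1}^k\|G1_{\Omega_j}\|^2,$$

*where $C_0$ is an absolute constant.*

*Proof:* The Turán–Nazarov inequality [15] states that a polynomial $g$ on $\mathbb T$ with at most $r$ terms satisfies

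$$\sup_{\mathbb T}|g|\le(C/|E|)^{r-1}\sup_E|g|$$

for every set $E$ of positive measure, with $C$ absolute. If $|E|\ge1/2$, then $|g|^2\le4\|g1_E\|^2$ on a subset of $E$ of measure at least $1/4$. Hence $\|g\|^2\le C_1^r\|g1_E\|^2$ for an absolute $C_1\ge1$.

Put $C_0=3C_1$ and use induction on $k$. Write $G=\sum_nG_n(z_1,\dots,z_{k-1})z_k^n=G'+G''$, where $G'$ collects the $G_n$ with fewer than $r^{k-1}$ terms. For $k=1$, $G'=0$. For $k>1$, the induction hypothesis and orthogonality in $z_k$ give

$$\|G'\|^2\le C_0^{r(k-1)}\sum_{j<k}\|G1_{\Omega_j}\|^2 .$$

The polynomial $G''$ contains fewer than $r$ powers of $z_k$. Applying the one-variable bound on each section gives

$$\|G''\|^2\le C_1^r\|G''1_{\Omega_k}\|^2\le2C_1^r\big(\|G1_{\Omega_k}\|^2+\|G'\|^2\big).$$

Thus $\|G\|^2\le3C_1^r(\|G1_{\Omega_k}\|^2+\|G'\|^2)$, which completes the induction. ∎

***Lemma A.2:*** *Fix $0<c_1\le c_2$. Let $x>0$, $y\in[c_1x,c_2x]$, and $\vartheta=1/\log(e+x^{-2})$. Let $Z=\exp(iy\sum_{j=1}^k|w_j|\cos\theta_j)$, where the $w_j$ are independent standard complex Gaussians. Then*

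$$\mathbb E\,P_m(Z)^2\le m^\vartheta(1+x^2)^{-ck},$$

*where $c>0$ depends only on $c_1$ and $c_2$.*

*Proof:* Put $\chi(t)=\sum_n|B_n(t)|^{2+2\vartheta}$. Since $\sum_nB_n(t)^2=1$, we have $\chi\le1$ and $P_m(Z)\le1$. Hölder's inequality gives

$$P_m(Z)^2\le P_m(Z)^{1+\vartheta}\le m^\vartheta\prod_j\chi(y|w_j|).$$

It suffices to show that $\mathbb E\chi(y|w_1|)\le(1+x^2)^{-c}$.

If $x\ge1$, then $\vartheta\ge1/2$, and (14) gives $\chi(t)\le t^{-1/3}$. Hence $\mathbb E\chi(y|w_1|)\le Cx^{-1/3}$. This proves the claim for $x$ above some $x_0\ge1$.

If $x\le x_0$, then $t=y|w_1|$ lies in $[x/(2x_0),x/x_0]$ with probability bounded below. On this event $t\le\min(1,x)$, and the series for $B_0$ shows that $\nu=1-B_0(t)^2$ lies in $[t^2/5,t^2/2]$. It follows that $\nu^{-2}\ge e+x^{-2}$, so $\nu^\vartheta\le e^{-1/2}$. Therefore

$$\chi(t)\le1-\nu+\nu^{1+\vartheta}\le1-cx^2$$

on this event. Thus $\mathbb E\chi(y|w_1|)\le1-c'x^2\le(1+x^2)^{-c'}$. ∎
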